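# Sparse Posets Are as Hard to Find as Sparsest Posets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding a sparse causal graph for a Gaussian distribution on $p$ variables with latent confounders. The Sparsest Poset formulation of Bernstein, Saeed, Squires and Uhler asks for the partial order whose graph has the fewest edges. We ask how much time is saved by settling for a poset that is merely sparse, and prove that in the worst case essentially none is. If the true graph has $O(p^\alpha)$ edges, where $1\le\alpha<2$, enumeration finds a sparsest poset in time $2^{O(p^\alpha\log p)}$. Under the Satisfiability Hypothesis, time $2^{p^{\alpha-\varepsilon}}$ does not suffice to find a poset whose graph omits even one percent of all possible edges. This holds even when the true skeleton and v-structures are given, and the distribution is faithful to them with an inverse-polynomial margin. As a consequence, we determine the exponent of the time needed for every polynomial approximation ratio.

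## 1 INTRODUCTION

When some common causes are unobserved, the conditional independence (CI) relations among the observed variables can be represented by a directed maximal ancestral graph, or DMAG (Richardson and Spirtes, 2002). Bernstein et al. (2020) attach a DMAG $G_\pi$ to every partial order $\pi$ of the variables. They show that under a restricted faithfulness assumption, any poset minimizing the number of edges $|G_\pi|$ yields the true Markov equivalence class.

Their algorithm is a local search of bounded depth, so in practice it returns a sparse poset that need not be sparsest. Such an output is still useful, because each missing edge records a CI relation. This raises a question about the objective itself. *If some poset gives a very sparse graph, how long does it take to find one that gives a fairly sparse graph?* One might expect the time to fall gradually as more edges are tolerated. We show that it does not. Our contributions are the following:

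- We encode formulas of size about $p^\alpha$ in $p\times p$ covariance matrices. If the formula is satisfiable, some $G_\pi$ has $O(p^\alpha)$ edges. Otherwise every $G_\pi$, and every other DMAG that fits the distribution, is almost complete.
- We deduce that improving on the complete graph by any fixed fraction takes essentially as long as exact optimization.
- We show that approximation within a factor $p^\beta$ takes time $2^{p^{2-\beta\pm o(1)}}$ under the Satisfiability Hypothesis. Approximation within a factor $cp$ is NP-hard for some $c>0$.
- We locate the difficulty in discriminating paths. Our instances are faithful on all edges and unshielded triples, while adding the corresponding condition on discriminating paths allows exact optimization in time $2^p$.

## 2 PRELIMINARIES AND RELATED WORK

Throughout, $\mathbb P$ is a centered Gaussian distribution on $p$ variables with rational, positive definite covariance matrix $\Sigma$. We write $\sigma_{uv|S}$ for the conditional covariance of $X_u$ and $X_v$ given $X_S$. Running times omit factors polynomial in the input length.

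### 2.1 Directed Maximal Ancestral Graphs

Graphs have directed and bidirected edges, with at most one edge per pair. The ends of a bidirected edge are *spouses*. Every vertex is its own ancestor, and $\mathrm{an}^*(u,v)=(\mathrm{an}(u)\cup\mathrm{an}(v))\setminus\{u,v\}$. A graph is *ancestral* if no edge has an arrowhead at an ancestor of its other end. A path is *inducing* if each interior vertex is a collider and an ancestor of an endpoint. A *DMAG* is an ancestral graph with no inducing path between non-adjacent vertices. It is an *independence map* (IMAP) of $\mathbb P$ if all its m-separations are CI relations of $\mathbb P$.

We use three facts from Richardson and Spirtes (2002, Sections 4, 5 and 8).

1. Non-adjacent vertices $u,v$ of a DMAG are m-separated by $\mathrm{an}^*(u,v)$.
2. Every ancestral graph $G$ has a maximal closure $\overline G$, which is a DMAG obtained by adding bidirected edges.
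3. Suppose each $X_v$ is a linear function of its parents in a DMAG $G$ plus a Gaussian error, and errors are correlated only between spouses. Then $G$ is an IMAP.

### 2.2 Posets and Independence Maps

Let $\mathrm{po}(G)$ be the ancestor order of $G$. Given a poset $\pi$, the graph $AG(\pi)$ joins $u$ and $v$ when they are dependent given all other elements lying below $u$ or $v$. The edge points upward if $u,v$ are comparable and is bidirected otherwise. Bernstein et al. (2020) define
$$G_\pi=\overline{AG(\mathrm{po}(AG(\pi)))}.$$
Our lower bounds apply to a larger family of graphs.

**Definition 1.** A DMAG $H$ is a *$\mu$-approximate IMAP* if $|\sigma_{uv|\mathrm{an}^*_H(u,v)}|\le\mu$ for all non-adjacent $u,v$.

Every IMAP qualifies, by Fact 1. So does every $G_\pi$, by the next lemma. It adapts Lemma 3, Proposition 2 and Theorem 1(a) of Bernstein et al. to our assumptions, and is proven in Appendix A.

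**Lemma 1.** *(a) For every poset $\pi$, the graph $G_\pi$ is a $0$-approximate IMAP and $G_{\mathrm{po}(G_\pi)}=G_\pi$.*

*(b) Let $G$ be an IMAP whose adjacent pairs are dependent given every set. Then $G_{\mathrm{po}(G)}=G$, and $\mathrm{po}(G)$ is a sparsest poset.*

### 2.3 Complexity of Causal Structure Discovery

Without latent variables, finding an IMAP with the fewest parameters is NP-hard (Chickering et al., 2004). However, the sparsest permutation of Raskutti and Uhler (2018) can be found in time $2^p$ by dynamic programming over subsets, as in Silander and Myllymäki (2006).

With latent variables, graphs of bounded degree can be learned in polynomial time under faithfulness (Claassen et al., 2013). Chen et al. (2021) and Rantanen et al. (2021) give exact score-based solvers. Wang and Zhou (2026) show that orienting a known equivalence class under background knowledge is NP-hard. We know of no earlier inapproximability result for sparsest ancestral graphs. Trade-offs between time and approximation ratio are known for other problems, such as independent set (Chalermsook et al., 2013).

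The *Satisfiability Hypothesis* (SH) of Stearns and Hunt (1990) states that for no $\varepsilon>0$ can satisfiability of CNF formulas of length $L$ be decided in time $O(2^{L^{1-\varepsilon}})$. It is weaker than the Exponential Time Hypothesis and is not affected by the algorithms recently reported to refute the latter (MIT Hardness Group et al., 2026; Molter, 2026). Our reduction itself is unconditional.

## 3 SPARSE POSETS

We first specify the faithfulness assumption that our hard instances satisfy, and then state the main results.

### 3.1 Faithfulness on Triples

**Definition 2.** Let $G$ be an IMAP of $\mathbb P$. Then $\mathbb P$ is *triple-faithful to $G$ with margin $\mu$* if $|\sigma_{uv|S}|\le\mu$ implies both of the following:

1. $u$ and $v$ are non-adjacent in $G$;
2. a common neighbor $f$ of $u$ and $v$ lies in $S$ exactly when it is a non-collider on $\langle u,f,v\rangle$.

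For $\mu=0$, these are the adjacency- and orientation-faithfulness conditions of Ramsey et al. (2006), which suffice for learning DAGs. The restricted faithfulness of Bernstein et al. is stronger and implies all hypotheses of the following proposition. The proposition is a consequence of Zhang (2008); see Appendix A.

**Proposition 1.** *Let $\mathbb P$ be triple-faithful to $G^*$ with margin $0$. Suppose that for each discriminating path $\langle u,\dots,f,v\rangle$ of $G^*$, every $S$ with $\sigma_{uv|S}=0$ contains $f$ exactly when $f$ is a non-collider on the path. Then a sparsest poset can be found in time $2^p$.*

### 3.2 All or Nothing

Without the condition on discriminating paths, sparse and almost complete models are hard to tell apart.

**Theorem 1.** *Fix $0<\delta<1/2$ and $1\le\alpha<2$. There are a constant $C$ and a polynomial-time algorithm with the following properties. Given a 3-CNF formula $F$ with $n$ clauses, $n$ large, it outputs a covariance matrix $\Sigma$ on $p\le n^{1/\alpha}\log^Cn$ variables and a DMAG $G_0$ with at most $Cp^\alpha$ edges. The matrix has $O(\log p)$-bit entries and eigenvalues in $[2/3,4/3]$. Moreover:*

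*(a) If $F$ is satisfiable, then $\mathbb P$ is triple-faithful with margin $p^{-C}$ to a DMAG $G^*$ with the same skeleton and v-structures as $G_0$.*

*(b) If $F$ is unsatisfiable, then every $p^{-C}$-approximate IMAP has at most $\delta p^2$ non-adjacent pairs.*

Theorem 1 is proven in Section 4. It yields our main result.

**Theorem 2 (All or Nothing).** *Fix $\delta,\alpha,C$ as above. Consider inputs that are triple-faithful with margin $p^{-C}$ to a DMAG $G^*$ with at most $Cp^\alpha$ edges.*

*(a) A sparsest poset can be found in time $2^{O(p^\alpha\log p)}$.*

*(b) Assume SH and fix $\varepsilon>0$. No algorithm running in time $2^{O(p^{\alpha-\varepsilon})}$ finds, for all large such inputs, a poset $\pi$ for which $G_\pi$ has more than $\delta p^2$ non-adjacent pairs. This remains true if the algorithm is given the skeleton and v-structures of $G^*$ and may return any $p^{-C}$-approximate IMAP. Assuming only $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm does so.*

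*Proof.* (a) Enumerate the ancestral graphs $H$ with at most $m$ edges, and keep the poset $\mathrm{po}(H)$ that minimizes $|G_{\mathrm{po}(H)}|$. This takes time $2^{O(m\log p)}$. By Lemma 1(a), it finds a sparsest poset whenever the optimum is at most $m$. By Lemma 1(b), we may take $m=Cp^\alpha$.

(b) Run the algorithm for its allotted time on the output of Theorem 1, supplying the skeleton and v-structures of $G_0$. Accept if it produces a $p^{-C}$-approximate IMAP with more than $\delta p^2$ non-adjacent pairs. This can be checked in polynomial time. By Theorem 1 and Lemma 1(a), we accept exactly when $F$ is satisfiable. Since $p^{\alpha-\varepsilon}\le n^{1-\varepsilon/\alpha+o(1)}$, this contradicts SH. A polynomial-time algorithm would likewise give $\mathrm P=\mathrm{NP}$. ∎

**Corollary 1.** *Fix $0\le\beta<1$. For every Gaussian input, a poset within a factor $p^\beta$ of the sparsest can be found in time $2^{O(p^{2-\beta}\log p)}$. Under SH, time $2^{O(p^{2-\beta-\varepsilon})}$ does not suffice for any $\varepsilon>0$. For some $c>0$, achieving the factor $cp$ is NP-hard.*

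*Proof.* Run the enumeration above with $m=p^{2-\beta}$. Either it finds the optimum, or the optimum exceeds $m$ and every poset is within the factor $p^\beta$.

For the lower bound, take $\delta=1/4$ and $\alpha\ge1$ with $2-\beta-\varepsilon<\alpha<2-\beta$. On the inputs of Theorem 2, an approximate solution has at most $Cp^{\alpha+\beta}=o(p^2)$ edges, so part (b) applies. For the last claim, take $\delta=1/4$, $\alpha=1$ and $c=1/(5C)$. ∎

## 4 HARD DISTRIBUTIONS

The construction combines two effects. The first lets edge marks act as the unknowns of a linear equation. The second makes a violated equation expensive.

**Example 1.** Take the discriminating path $b'\leftrightarrow c\leftrightarrow a\leftrightarrow b$ with $c\to b$. Give the errors variance 1, and give the three bidirected edges error covariances $w\rho,\rho,\rho$. Regressing $X_b$ on $X_a$ as well as $X_c$ turns $a\leftrightarrow b$ into $a\to b$. It also adds $w\rho^3/(1-\rho^2)$ to the error covariance of $b$ and $b'$. With several such paths, whether $b$ and $b'$ need an edge is a linear equation in the marks.

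**Example 2.** Suppose $y\leftrightarrow h\leftrightarrow b$ and $b'\leftrightarrow h'\leftrightarrow z$ for all $y\in Y$ and $z\in Z$. Suppose also that $b,h'$ are ancestors of every $y$, and that $b',h$ are ancestors of every $z$. The single edge $b\leftrightarrow b'$ then creates inducing paths between all $|Y||Z|$ pairs.

### 4.1 Register Systems

We first put satisfiability into the form suggested by Example 1.

**Definition 3.** A *register system with $d$ types* consists of left and right *banks*. Each bank has its own set of *slots* and one *register* of each type. A register $b$ holds a bit $x_{bj}$ for each slot $j$ in the slot set $J(b)$ of its bank. It also has an integer *weight* $w_{bj}\ge0$ for each slot $j$ on the opposite side. Every left register $b$ and right register $b'$ have an integer *target* $t_{bb'}\ge0$ and an equation
$$\sum_{j\in J(b)}w_{b'j}\,x_{bj}+\sum_{j\in J(b')}w_{bj}\,x_{b'j}=t_{bb'}.\tag{1}$$
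An assignment *violates the pair of types $(i,i')$* if (1) fails for some left register of type $i$ and right register of type $i'$.

Each slot carries $d$ bits but will cost only two random variables. The next proposition, proven in Appendix B, uses this to compress a formula.

**Proposition 2.** *Given a 3-CNF formula $F$ with $n$ clauses, one can compute in polynomial time a power of two $s$ with $n\le s\le n\log^{O(1)}n$ and, for any power of two $d\le\sqrt s$, a register system with $d$ types such that:*

1. *The total number of registers and slots is at least $s/d$ and at most $O((s/d)\log s)$.*
2. *Each register has $O(1)$ nonzero weights, and $w_{bj},\,2t_{bb'}\le W$ for an absolute integer constant $W\ge1$.*
3. *If $F$ is satisfiable, the system has a solution. Otherwise every assignment violates at least $4\eta d^2$ pairs of types, where $\eta=\max\{c_0/\log s,\ 1/(4d^2)\}$ and $c_0>0$ is absolute.*

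To amplify the fraction $\eta$, we use a standard application of small-bias sets, proven in Appendix C.

**Lemma 2.** *Let $|I|$ be a power of two and $k\ge1$. One can construct in polynomial time a set $\Theta$ of size $|I|\cdot\mathrm{poly}(k,\log|I|)$ and maps $\phi_1,\dots,\phi_k:\Theta\to I$, each with fibers of equal size, with the following property. If $U_1,\dots,U_k\subseteq I^2$ have density at least $\eta$, then at most a fraction $2/(k\eta)$ of the pairs $(\theta,\theta')$ satisfy $(\phi_\ell(\theta),\phi_\ell(\theta'))\notin U_\ell$ for all $\ell$.*

### 4.2 The Path Diagram

Take the system of Proposition 2 with $d\ge2/\delta$. For each register $b$, add a *twin* $\bar b$ to the same bank, with all its weights and targets zero. The twins of the registers of type $i$ form a new type $\bar i$. Any solution extends by giving the twins zero bits. Let $I$ be the set of all $2d$ types, and let $T_i^L$ and $T_i^R$ be the sets of left and right registers of type $i$.

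A *core* has three layers of vertices:

- Layer 0 has two vertices $a_j,c_j$ for each slot $j$.
- Layer 1 consists of the registers.
- Layer 2 has *selectors* $g_i^L,g_i^R$ and *hubs* $h_i^L,h_i^R$ for each $i\in I$.

Layer 3 consists of $\Gamma=\lceil2/\delta\rceil$ *clusters* of *satellites*. Each pair of clusters shares $k=\lceil4/(\delta\eta)\rceil$ cores of its own, numbered $1,\dots,k$. One cluster of the pair is attached to the left sides of these cores, and the other to the right sides.

Each cluster consists of the same number of copies of the set $\Theta$ from Lemma 2. We take the least number for which the cores contain at most $\delta p/4$ of all $p$ vertices. A satellite that is a copy of $\theta$ has type $\phi_\ell(\theta)$ in each of its cores numbered $\ell$.

The graph $G_0$ has the following edges for each core. In the last two rows, $y$ is a satellite of type $i$ attached to the left side. The edges of satellites attached to the right side are the mirror images.

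| Class | Edges |
|---|---|
| 0 | $a_j\leftrightarrow c_j$; $\ a_j\leftrightarrow b$ if $j\in J(b)$; $\ c_j\leftrightarrow b$ if $w_{bj}>0$ |
| 1 | $c_j\to b$ if $j\in J(b)$ |
| 2 | bidirected edges between all registers of a bank |
| 3 | bidirected edges between all selectors of a side |
| 4 | $b\leftrightarrow f$ for every hub or selector $f$ on the side of $b$, except the selector of its type |
| 5 | $b\to g$, where $g$ is the selector with the side and type of $b$ |
| 6 | $y\leftrightarrow f$ for every right selector $f$ and every hub $f\ne h_i^R$ |
| 7 | $g_i^L\to y$ and $h_i^R\to y$ |

Set $\nu=1/(60(pW)^5)$, $\rho=\nu^{1001}$ and $\mu=\nu^{5000}$. An edge of class $\kappa$ has coefficient $\nu^{1000+2^\kappa}$, except that $c_j\leftrightarrow b$ has coefficient $w_{bj}\rho$.

We also join each left register $b$ to each right register $b'$ of the same core by a bidirected *defect edge*, with coefficient $-t_{bb'}\rho^3/(1-\rho^2)$. Defect edges are not part of $G_0$.

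Let $\mathbb P$ be the Gaussian linear structural equation model of this diagram. The errors have variance 1, directed edges give regression coefficients, and bidirected edges give error covariances. The error covariance matrix is diagonally dominant, hence positive definite.

The following three propositions are proven in Appendices D, E and F.

**Proposition 3.** *Suppose $|\sigma_{uv|S}|\le\mu$.*

*(a) The vertices $u,v$ are non-adjacent in $G_0$.*

*(b) A common neighbor $f$ of $u,v$ in $G_0$ lies in $S$ exactly when it is a non-collider on $\langle u,f,v\rangle$.*

*(c) If $u,v$ are registers on opposite sides of a core, then their equation (1) holds when the bit in each slot $j$ is the indicator of $a_j\in S$.*

*(d) Let $u,v$ be satellites attached to the left and right sides of a core, with types $i,i'$. The registers of this core in $S$ are exactly $T_i^L\cup T_{i'}^R$, and its hubs in $S$ are exactly $h_i^R$ and $h_{i'}^L$.*

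For an assignment $x$, let $G_x$ be obtained from $G_0$ by changing $a_j\leftrightarrow b$ to $a_j\to b$, in every core, whenever $x_{bj}=1$.

**Proposition 4.** *Every $G_x$ is a DMAG with the skeleton and v-structures of $G_0$. If $x$ is a solution, then $G_x$ is an IMAP of $\mathbb P$.*

**Proposition 5.** *If $F$ is unsatisfiable, every $\mu$-approximate IMAP has at most $\delta p^2$ non-adjacent pairs.*

*Proof of Theorem 1.* Since $k=O(\log s)$ and $d\le s/d$, we have $s/d\le p\le(s/d)\log^{O(1)}s$. A core has $O(d)$ edges of $G_0$ per vertex, and a satellite has degree $O(\Gamma kd)$. Hence $|G_0|=O(kdp)$.

If $\alpha=1$, take $d$ constant. Then $k=O(1)$ and $|G_0|=O(p)$. If $\alpha>1$, take $d=\Theta(s^{1-1/\alpha}/\log s)$. Then $p=\Omega(s^{1/\alpha})$ and $kd=O(p^{\alpha-1})$. In both cases $|G_0|=O(p^\alpha)$ and $p\le n^{1/\alpha}\log^{O(1)}n$.

Directed paths have at most three edges, so the entries of $\Sigma$ have $O(\log p)$ bits. The eigenvalue bound is part of Lemma 3 in Appendix D. Also $\mu\ge p^{-C}$ for large $C$. Part (a) now follows from Propositions 3(a,b) and 4, and part (b) from Proposition 5. ∎

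## 5 DISCUSSION

We showed that the worst-case cost of finding a sparse poset is governed by the size of the true graph, and hardly at all by the quality demanded of the output. For $\alpha>1$ and under SH, removing a fixed fraction of the edges takes longer than finding the sparsest permutation exactly. Any guarantee for a faster poset search, even a crude one, must therefore assume more than faithfulness on edges and unshielded triples.

The result does not contradict the good behavior of greedy search on random models. Our distributions contain designed cancellations, and we made no attempt to optimize the exponent in the margin $p^{-C}$. Our true graphs also have vertices of large degree. It would be interesting to know whether the same gap is NP-hard for graphs of bounded degree, where full faithfulness gives a polynomial-time algorithm.

# APPENDIX

## A Proofs of Lemma 1 and Proposition 1

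*Proof of Lemma 1.* (a) Let $\tau=\mathrm{po}(AG(\pi))$. The parents of $v$ in $AG(\pi)$ are the variables with nonzero coefficient in the regression of $X_v$ on its strict $\pi$-predecessors. Passing from $\pi$ to $\tau$ discards only regressors with coefficient zero, so $AG(\tau)$ has the same directed edges. By Fact 2, $\mathrm{po}(G_\pi)=\mathrm{po}(AG(\tau))=\tau$, and hence $G_\tau=G_\pi$. A pair that is non-adjacent in $G_\pi$ is non-adjacent in $AG(\tau)$, and so is independent given its ancestors in $G_\pi$.

(b) Fact 1 and the hypothesis give $AG(\mathrm{po}(G))=G$, so $G_{\mathrm{po}(G)}=G$. The hypothesis also forces the skeleton of every $G_\pi$ to contain that of $G$. ∎

*Proof of Proposition 1.* Test every pair against every conditioning set. This gives the skeleton of $G^*$ and a separating set for each non-adjacent pair. The orientation rules of Zhang (2008) consult these sets only to ask whether they contain the middle vertex of an unshielded triple or the discriminated vertex of a discriminating path. By hypothesis, the answers are the same as under faithfulness.

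The rules therefore return the partial ancestral graph of $G^*$. Theorem 2 of that paper converts it, in polynomial time, into a DMAG Markov equivalent to $G^*$. Apply Lemma 1(b) to this DMAG. ∎

## B Proof of Proposition 2

We use two published results.

The first is the nearly linear PCP theorem, with degree reduction (Dinur, 2007). It maps $F$ in polynomial time to a bounded-degree graph on $s\le n\log^{O(1)}n$ vertices. Each edge carries a constraint on the values at its ends, which range over a fixed alphabet. If $F$ is satisfiable, so are the constraints. Otherwise every assignment violates $\Omega(s)$ of them. By padding, we take $s=2^r\ge n$, the vertex set to be $\mathbb F_2^r$, and the alphabet size $q$ to be a power of two.

The second concerns the Beneš network. Its vertices are $(\ell,o)$, with level $0\le\ell\le2r$ and $o\in\mathbb F_2^r$. It joins $(\ell-1,o)$ to $(\ell,o)$ and $(\ell,o+\xi_\ell)$, where $\xi_1,\dots,\xi_{2r}$ lists the standard basis forward and then backward. Every permutation of $\mathbb F_2^r$ can be routed, in polynomial time, by vertex-disjoint paths from level 0 to level $2r$ (Leighton, 1992, Section 3.2). The idea of routing constraints through a fixed network is taken from PCP constructions (Polishchuk and Spielman, 1994; Dinur and Meir, 2011).

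**Routing.** Split the constraint graph into $O(1)$ matchings, and view each as an involution $\psi$. For each one, take a Beneš network whose level 0 is the original vertex set, and route $\psi$ through it. Add a level $2r+1$, and join $(2r+1,o)$ to $(2r,o)$ and to $(0,o)$.

Put equality constraints on the routed edges and on the edges between levels $2r$ and $2r+1$. If $\psi(o)\ne o$, put the original constraint between $\psi(o)$ and $o$ on the edge from $(2r+1,o)$ to $(0,o)$. All other edges get the trivial constraint.

A satisfying assignment extends along the routes. Conversely, each original constraint violated at level 0 forces a violation on its extended route, and these routes are edge-disjoint. So if $F$ is unsatisfiable, $\Omega(s)$ constraints are still violated. The new graph is bipartite, with the even levels on the left.

**Storage.** Write $o=(o_0,i,i')$ with $i,i'\in\mathbb F_2^{\log_2d}$. Make one bank for each of the $O(r)$ levels and each $o_0$. A bank has $d$ *addresses*, each consisting of $\log_2q$ slots. On the left, the value of $(o_0,i,i')$ is stored by the register of type $i$ at address $i'$. On the right, it is stored by the register of type $i'$ at address $i$.

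Call two banks *linked* if an edge joins them. Each bank is linked to $O(1)$ others. The edges between two linked banks are given by at most two translations $o\mapsto o+(\zeta_0,\zeta_1,\zeta_2)$. For each translation, the left register $b$ of type $i$ and the right register $b'$ of type $i'$ share exactly one edge. It involves address $i'+\zeta_2$ of $b$ and address $i+\zeta_1$ of $b'$.

Thus the address used in each register depends only on the *other* register. We can therefore choose bounded weights so that the left side of (1) is the number $N\in\{0,\dots,M-1\}$ whose base-$q$ digits list the values at the ends of the shared edges, where $M=q^4$. The constraints on these edges say that $N\in P_{bb'}$ for some set $P_{bb'}$. Between unlinked banks, all weights and targets are zero.

**Slack.** Assign to the subsets $P\subseteq\{0,\dots,M-1\}$ distinct multiples $t_P$ of $M$ in the interval $[2M2^M,3M2^M)$. For each right register $b'$ and each left bank linked to its bank, add to that left bank one slot for every pair $(P,N')$ with $N'\in P$. Only $b'$ has a nonzero weight on this slot, namely $t_P-N'$. Set $t_{bb'}=t_{P_{bb'}}$.

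If $b$ sets none of these bits, the left side of (1) is too small. If it sets two or more, the left side is too large. If it sets only the bit $(P,N')$, then (1) reads $N-N'=t_{P_{bb'}}-t_P$. This holds exactly when $P=P_{bb'}$ and $N'=N$. Hence (1) can be satisfied exactly when $N\in P_{bb'}$, and different equations use different slack bits.

**Counting.** There are $O((s/d^2)\log s)$ banks, each with $d$ registers and $O(d)$ slots. Level 0 alone has $s/d$ registers. Each register has $O(1)$ nonzero weights, and all weights and targets are bounded.

Each pair of types accounts for $O((s/d^2)\log s)$ edges. So $\Omega(s)$ violated constraints give $\Omega(d^2/\log s)$ violated pairs of types, and in any case at least one. ∎

## C Proof of Lemma 2

Let $\mathbb F$ be the smallest field of characteristic two with at least $\max\{|I|,k\}$ elements. Identify $I$ with a binary vector space, and fix a linear surjection $\mathrm{pr}:\mathbb F\to I$. Alon et al. (1992) construct a multiset $\Xi\subseteq\mathbb F$ of size $O(k^2\log^2|\mathbb F|)$ on which every nontrivial additive character has mean at most $1/k$ in absolute value. Choose distinct $\lambda_1,\dots,\lambda_k\in\mathbb F$, and set
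$$\Theta=\mathbb F\times\Xi,\qquad\phi_\ell(x,\xi)=\mathrm{pr}(x+\lambda_\ell\xi).$$

Shrink the sets $U_\ell$ to a common density $\eta'\ge\eta$ and lift them to $\mathbb F^2$. For a random pair in $\Theta^2$, each point $(x,x')+\lambda_\ell(\xi,\xi')$ is uniform. On the difference of two such points, every nontrivial character again has mean at most $1/k$ in absolute value. By Parseval's identity, the indicators of landing in two different $U_\ell$ have covariance at most $\eta'/k$. The number of sets hit thus has mean $k\eta'$ and variance at most $2k\eta'$. Chebyshev's inequality finishes the proof. ∎

## D Proof of Proposition 3

We need a conditional form of the path rule of Wright (1934). Walks may repeat vertices and edges. A walk is *open* given $S$ if each interior occurrence of a vertex is a collider exactly when that vertex lies in $S$. Its *value* is the product of its edge coefficients, multiplied by $-1$ for each collider.

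**Lemma 3.** *Consider an acyclic path diagram with unit error variances and coefficients of absolute value at most $1/(4p)$. The eigenvalues of $\Sigma$ lie in $[2/3,4/3]$. For distinct $u,v\notin S$, the number $\sigma_{uv|S}$ is the sum of the values of the open walks from $u$ to $v$.*

*Proof.* By Wright's rule, each entry of $\Sigma-\mathrm{Id}$ is the sum over nontrivial collider-free walks. The absolute row sums of this matrix are at most $\sum_{\ell\ge1}4^{-\ell}=1/3$, which gives the first claim.

Delete the directed edges out of $S$, and let $\tilde X$ solve the resulting equations with the same errors. Each $X_v-\tilde X_v$ is a linear function of $X_S$, and the map $X_S\mapsto\tilde X_S$ is unitriangular. So $X$ and $\tilde X$ have the same conditional covariances given $S$. Writing $\mathrm{Id}+E$ for the covariance matrix of $\tilde X$, we get
$$\sigma_{uv|S}=E_{uv}-E_{uS}E_{Sv}+E_{uS}E_{SS}E_{Sv}-\cdots,$$
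which converges absolutely. A walk counted by $E$ has no interior vertex in $S$, and has an arrowhead at any endpoint in $S$. The series therefore counts each open walk once, cut at its colliders. ∎

Give an edge of class $\kappa$ the *degree* $1000+2^\kappa$, and give a defect edge the degree 3003. The degree of a walk is the sum over its edges. An edge of degree $e$ has coefficient at most $W\nu^e$ in absolute value. So for $e<5000$, the walks from $u$ to $v$ of degree greater than $e$ have total absolute value at most
$$4(pW)^4\nu^{e+1}+\sum_{\ell\ge5}(pW\nu^{1000})^\ell\le6(pW)^5\nu^{e+1}=\nu^e/10.\tag{2}$$
This gives the following criterion.

$(\ast)$ *If the least degree of an open walk is below 5000, and the open walks of that degree all lie in $G_0$ and have the same sign, then $|\sigma_{uv|S}|>\mu$.*

**(a)** An edge of $G_0$ between $u$ and $v$ would be the unique walk of degree below 2000. This contradicts $(\ast)$.

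**(b)** We must show that no two-edge walk of $G_0$ from $u$ to $v$ is open. By (a) and $(\ast)$, it suffices to show that two such walks of equal degree have the same collider status. Equal degree means that they use the same two classes, because $2^\kappa+2^{\kappa'}$ determines the multiset $\{\kappa,\kappa'\}$.

Suppose $\langle u,f,v\rangle$ has the edge $f\to u$, while $f'$ is a collider on $\langle u,f',v\rangle$. The class of $f\to u$ points from some layer $\ell$ to layer $\ell+1$. On the second walk, the edge of this class points into $f'$ from layer $\ell$, so it is $v\to f'$. The remaining edges, $fv$ and $uf'$, then have the same class and lie inside layers $\ell$ and $\ell+1$ respectively. But no class has edges inside two different layers.

**(c)** Write $b,b'$ for $u,v$. By (a) and (b), the open walks of degree at most 3003 are the defect edge and some walks with three edges of class 0. The latter have the form $b\leftrightarrow a_j\leftrightarrow c_j\leftrightarrow b'$ with $j\in J(b)$ and $w_{b'j}>0$, or its mirror image.

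Part (b), applied to $b\leftarrow c_j\leftrightarrow b'$, gives $c_j\in S$. So this walk is open exactly when $a_j\in S$, and its value is $w_{b'j}\rho^3$. Let $N$ be the left side of (1) for the bits given by $S$. By (2),
$$\left|\frac{\sigma_{bb'|S}}{\rho^3}-N+\frac{t_{bb'}}{1-\rho^2}\right|\le\frac1{10}.$$
Both $\mu/\rho^3$ and $t_{bb'}\rho^2/(1-\rho^2)$ are below $1/10$. Hence the integers $N$ and $t_{bb'}$ are equal.

**(d)** Every hub of the core is a common neighbor of $u$ and $v$, as are $g_i^L$ and $g_{i'}^R$. Part (b) gives the claim about hubs and shows that $g_i^L,g_{i'}^R\in S$. The same holds in every core shared by the two clusters.

Consider an open walk from $u$ to $v$ with three or four edges and no interior satellite. Its interior lies in one shared core, and we use $i,i'$ for the types in that core. Its first and last edges are bidirected, because the parents of $u$ and $v$ in the core lie in $S$. Vertices of layer 2 have tails only toward satellites, so the second and the penultimate vertices are colliders and lie in $S$.

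The second vertex is therefore $h_{i'}^L$ or a right selector, and the penultimate vertex is $h_i^R$ or a left selector. These are non-adjacent. They have a common neighbor in the core only if they are on the same side, and that neighbor is a register. Up to mirror image, the walk is one of
$$u\leftrightarrow h_{i'}^L\leftrightarrow b\leftrightarrow g\leftrightarrow v,\qquad u\leftrightarrow h_{i'}^L\leftrightarrow b\to g\leftrightarrow v,\tag{3}$$
where $g$ is a left selector. Walks of the first kind have degree 4160 and are negative. Walks of the second kind have degree 4176 and are positive.

A walk with an interior satellite uses at least four edges of class 6 or 7, so it has degree at least 4256. So does a walk with five or more edges. By (a), (b) and $(\ast)$, no walk in (3) is open. Taking $g=g_i^L$ shows that a left register lies in $S$ exactly when it has type $i$. The right side is symmetric. ∎

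## E Proof of Proposition 4

The graphs $G_x$ and $G_0$ differ only in marks at the vertices $a_j$. The neighbors of $a_j$ are pairwise adjacent, so the v-structures agree. Directed edges go up exactly one layer, and no edge skips a layer. Hence $G_x$ is ancestral.

**Maximality.** Suppose $\langle u,f_1,\dots,f_r,v\rangle$ is an inducing path between non-adjacent vertices. Since $G_x$ is ancestral, $f_1\in\mathrm{an}(v)\setminus\mathrm{an}(u)$ and $f_r\in\mathrm{an}(u)\setminus\mathrm{an}(v)$. An edge $u\to f_1$ would make $f_r$ an ancestor of $v$, and $v\to f_r$ is excluded in the same way. So the whole path is bidirected.

The vertex $f_1$ is adjacent to $u$ and lies in a lower layer than $v$. Together with the symmetric statement for $f_r$, this puts $u$ and $v$ in the same layer, with the interior in lower layers. We consider each possibility.

- *Layer 1.* The interior lies in one pair $\{a_j,c_j\}$. Then $u$ and $v$ both belong to the bank of $j$, so they are adjacent.
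- *Layer 2.* Both endpoints have parents, so they are selectors. They share the neighbor $f_1$, so they are on the same side and are adjacent.
- *Layer 3, same cluster.* The interior lies in one core, to whose left side, say, both endpoints are attached. As a parent of $v$ and a spouse of $u$, the vertex $f_1$ is a right hub. The next vertex must then be a right register, but no right register is an ancestor of $u$ or $v$.
- *Layer 3, different clusters.* Let $u$ and $v$ be attached to the left and right sides of the core containing the interior, with types $i,i'$. Their ancestors in this core are $g_i^L,g_{i'}^R,h_i^R,h_{i'}^L$, the registers in $T_i^L\cup T_{i'}^R$, and the parents of those registers. Each bank contributes one register, so any $a_j$ in this list is a parent, and not a spouse, of the listed register of its bank. Let $A$ consist of $u$, $h_{i'}^L$, $g_{i'}^R$, $T_i^L$ and the listed slot vertices of the right side. By the table, no bidirected edge joins $A$ to $v$ or to a listed vertex outside $A$.

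Each case is a contradiction, so $G_x$ is a DMAG.

**Markov property.** Let $e_v$ be the errors of the diagram, and put $R_j=X_{a_j}-\rho X_{c_j}$. The only errors correlated with $R_j$ are:

- $e_{a_j}$, with covariance $1-\rho^2$;
- $e_b$ for $j\in J(b)$, with covariance $\rho$;
- $e_{b'}$ for $b'$ on the opposite side, with covariance $-w_{b'j}\rho^2$.

Replace the error of each register by
$$e_b'=e_b-\frac{\rho}{1-\rho^2}\sum_{j\in J(b)}x_{bj}R_j.$$
Then $X_b-e_b'$ is a linear function of the parents of $b$ in $G_x$. Only three kinds of off-diagonal error covariance change.

The first kind is between registers of one bank, which are spouses. The second is $\mathrm{Cov}(e_b',e_{a_j})=\rho(1-x_{bj})$ for $j\in J(b)$, which vanishes when $a_j\to b$. The third is between registers on opposite sides. It equals $\rho^3/(1-\rho^2)$ times the left side of (1) minus its right side, so it vanishes for a solution. Fact 3 now shows that $G_x$ is an IMAP. ∎

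## F Proof of Proposition 5

Let $H$ be a $\mu$-approximate IMAP. Ancestors and adjacency now refer to $H$. Proposition 3 applies to each non-adjacent pair $u,v$ with $S=\mathrm{an}^*(u,v)$. In particular, the skeleton of $H$ contains that of $G_0$.

In a given core, call $(i,i')\in I^2$ *spoiled* if $H$ has an edge between $T_i^L$ and $T_{i'}^R$.

**Lemma 4.** *In every core, the spoiled pairs have density at least $\eta$ in $I^2$.*

*Proof.* Set $x_{bj}=1$ exactly when $a_j\in\mathrm{an}(b)$. Let $i,i'$ be original types such that none of $(i,i')$, $(\bar i,i')$ and $(i,\bar i')$ is spoiled. Take $b\in T_i^L$ and $b'\in T_{i'}^R$.

Apply Proposition 3(c) to $\bar b$ and $b'$, whose target is zero. It shows that $a_j\notin\mathrm{an}(b')$ whenever $j\in J(b)$ and $w_{b'j}>0$. The symmetric statement follows from the pair $b,\bar b'$. Proposition 3(c) for $b,b'$ therefore says that $x$ satisfies (1).

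So each pair of original types violated by $x$ yields a spoiled pair, and different pairs yield different ones. By Proposition 2, there are at least $4\eta d^2=\eta|I|^2$ of them. ∎

Fix two clusters $Y$ and $Z$, attached to the left and right sides of their shared cores. Call $y\in Y$ *narrow* if, in some shared core, all its non-neighbors in $Z$ have the same type. Define narrow elements of $Z$ in the same way.

**Lemma 5.** *Let $y\in Y$ and $z\in Z$ be non-adjacent, and suppose neither is narrow. Then their pair of types is unspoiled in every shared core.*

*Proof.* Fix a shared core, in which $y$ and $z$ have types $i$ and $i'$. The vertex $y$ has non-neighbors of two different types. Applying Proposition 3(d) to both shows that $\mathrm{an}(y)$ contains no right register and no left hub. Likewise, $\mathrm{an}(z)$ contains no left register and no right hub. Proposition 3(d) for $y,z$ now gives
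$$T_i^L\cup\{h_i^R\}\subseteq A_y:=\mathrm{an}(y)\setminus\mathrm{an}(z),\qquad T_{i'}^R\cup\{h_{i'}^L\}\subseteq A_z:=\mathrm{an}(z)\setminus\mathrm{an}(y).$$
Both sets are nonempty, so $y\in A_y$ and $z\in A_z$. Every edge between $A_y$ and $A_z$ is bidirected, since the tail of a directed one would be an ancestor of both $y$ and $z$.

Suppose some $b\in T_i^L$ is adjacent to some $b'\in T_{i'}^R$. Then
$$\langle y,\ h_{i'}^L,\ b,\ b',\ h_i^R,\ z\rangle$$
is a path of $H$, because its other four edges belong to the skeleton of $G_0$. It alternates between $A_y$ and $A_z$, so it is an inducing path. This contradicts the maximality of $H$. ∎

*Proof of Proposition 5.* A narrow satellite is non-adjacent to at most a fraction $1/(2d)$ of the other cluster. So the non-adjacent pairs with a narrow member form at most a fraction $1/d\le\delta/2$ of $Y\times Z$. By Lemmas 2, 4 and 5, the other non-adjacent pairs form at most a fraction $2/(k\eta)\le\delta/2$. Summing over all pairs of clusters gives at most $\delta p^2/2$ non-adjacent pairs.

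At most $p^2/(2\Gamma)\le\delta p^2/4$ pairs lie inside a cluster, and at most $\delta p^2/4$ pairs contain a core vertex. The total is at most $\delta p^2$. ∎
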